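# ON TRIANGLE INCIDENCES CHOSEN BY LOCAL HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Azevedo and Simpson showed that edge swapping in the Hessian metric minimizes the maximum error of linear interpolation of a convex quadratic, and suggested using the same test locally for other functions. The limits of this suggestion are determined for functions with positive definite Hessian. Let the exact Hessian, with concave modulus of continuity $\omega$, be sampled at the mean of the vertices of each quadrilateral. Put $V=N\omega(h/N)$ for $N$ vertices and a mesh size $h$ with $\omega(h)\le 1/10$. A planar triangulation that admits no swap has at most $(1+CV)^2$ times the optimal error. For large $V$, examples attain this bound up to a constant in each Hölder class of exponent below one, and up to a factor $\log^2V$ for every modulus. Thus asymptotic optimality of such triangulations is guaranteed exactly for Lipschitz moduli. It fails for a cubic if the Hessian is sampled where the diagonals cross, and for a quartic in three dimensions.

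**Key words.** edge swapping, anisotropic mesh, Delaunay triangulation, interpolation error

**AMS(MOS) subject classifications.** 65D05, 65N50, 68U05

## 1. Introduction.

In this paper, we ask how much of the optimality of the Delaunay triangulation survives when each edge is tested in a metric of its own. For a convex quadratic, D'Azevedo and Simpson [7] proved that the maximum interpolation error is minimized by the Delaunay triangulation in coordinates that make the Hessian a multiple of the identity. Lawson's edge swaps [10] therefore stop only at an optimal triangulation. For other smooth functions, the authors of [7] proposed applying the test locally with an adequate estimate of the Hessian. Tests of this kind are now common in anisotropic mesh generation [4], [5].

Call a triangulation *stable* if the local test swaps none of its edges. Since a continuous Hessian is nearly constant on a small region, one might expect every fine stable triangulation to be nearly optimal. We show that this is false, even if the Hessian is Hölder continuous and is known exactly. The small disagreements between successive tests can accumulate along a stack of thin triangles.

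The perturbation results known to us mostly exclude such configurations. Boissonnat, Dyer, and Ghosh [2] show that a Delaunay triangulation survives a small change of metric if its circumcircles keep a margin from the other vertices. Agarwal et al. [1] treat individual edges that have a margin. Cheng and Jin [6] analyze swaps on surface meshes with a lower bound on the angles. The closest work is that of Fortune [9], who shows that swapping with rounding error $\epsilon$ leaves circumcircles that are empty up to an angular tolerance $O(N\epsilon)$. The linear accumulation of unrelated errors goes back to that paper. Here we determine how much accumulation is possible when the errors come from a metric field of given smoothness, with no assumption on the position of the vertices.

Two examples follow below, and § 2 collects expressions for the error and the swap test. In § 3, we present the main construction, which gives stable triangulations far from optimal for exact Hessians. In § 4, we prove an upper bound that matches it up to a constant for Hölder moduli and up to logarithms in general. For a Lipschitz Hessian, sampled at the mean of the four vertices, the bound on the error ratio is $1+O(h)$, independently of $N$. In § 5, we show that this conclusion depends on the sampling point and on the dimension. All the results concern the triangulations at which swapping stops. We do not claim that it always stops, and § 5 contains an example in which it does not.

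### 1.1. Example 1.

Let $f=x^2+y^2$, and suppose that its matrix is estimated with a small error $\delta>0$. Take $N=2n$ with $n$ even and so large that $K=2\delta\cot(\pi/n)\ge1$. Place $N$ vertices on an ellipse, at

$$L_j,\ R_j=(\mp\cos\phi_j,\ K^{-1}\sin\phi_j),\qquad \phi_j=-\frac\pi2+\frac{j\pi}n,\qquad 0\le j\le n.$$

Draw the horizontal rungs $L_jR_j$ and the diagonals $L_{j-1}R_j$. Let the estimate be $x^2+y^2+2\delta xy$ for the rungs and $x^2+y^2-2\delta xy$ for the diagonals. By the expressions in § 2, every interior edge passes its test strictly.

The error at the origin is $1$, while by (2.2) the optimal error is at most $K^{-2}+\pi^2/N^2$. The ratio therefore grows like $(\delta N)^2$. For $\delta=0.01$ and $N=4000$, it exceeds $160$.

This triangulation is also a natural starting point. If the physical coordinates are $(x,Ky)$, the vertices form a regular polygon, and the triangulation is a Delaunay triangulation of the physical plane.

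### 1.2. Example 2.

In [7, § 3.1], a triangulation is called locally optimal if the diagonal of each convex quadrilateral minimizes the maximum error on that quadrilateral. It is announced there that local optimality implies global optimality. The corollary of [7] proves this for the Delaunay triangulation. Because of ties, it does not extend to other locally optimal triangulations.

Let $f=x^2+y^2$, so that the error on a triangle is the squared radius of its smallest enclosing disc. Inscribe a very thin rectangle in the unit circle. Replace each long side by a very flat outward circular arc, divided into $m$ equal chords, so that $N=2m+2$. Draw a diagonal of the rectangle, and join the points of each arc to the end of the diagonal on that arc.

The two diagonals of the rectangle tie. Every other quadrilateral lies in the disc that has one of its sides as diameter, so its diagonals tie as well. Thus the triangulation is locally optimal, with error $1$. By (2.2), the optimal error is at most $m^{-2}+o(1)$ as the figure flattens, which gives a limiting ratio of at least $(N/2-1)^2$.

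No triangulation at all has ratio above $N^2/4$. Indeed, a hull of perimeter $\ell$ lies in a disc of radius $\ell/4$ and has a boundary edge of length at least $\ell/N$.

## 2. Expressions for the error and the swap test.

Let $P$ be a set of $N$ points with convex hull $D$. A triangulation $\mathcal T$ of $P$ uses all the points. Let $f$ be $C^2$, with $H=\frac12\nabla^2f$ positive definite on $D$. We write $E(\mathcal T)$ for the maximum interpolation error and $E^*$ for its minimum over all triangulations of $P$. The letter $C$ denotes positive absolute constants.

At the point $x=\sum\lambda_iv_i$ of a triangle with vertices $v_i$, Taylor's formula gives the error as

$$\sum_i\lambda_iR(v_i,x),\qquad R(v,x)=2\int_0^1(1-t)\,(v-x)^TH(x+t(v-x))(v-x)\,dt.\tag{2.1}$$

The remainder $R(v,x)$ increases as $v$ moves away from $x$ along a ray. For $q(x)=|x|^2$, it equals $|v-x|^2$. If $\frac12I\le H\le2I$, the errors for $f$ and for $q$ agree within a factor $2$.

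If $P$ lies in a strip of width $w$ and its boundary edges have length at most $\ell$, then

$$E^*\le(w^2+\ell^2)/4\qquad\text{for }f=q.\tag{2.2}$$

To see this, recall that the Delaunay interpolant of $q$ is convex [8]. Its error is at most $\ell^2/4$ on the boundary. Along a chord perpendicular to the strip, the error has second derivative at least $-2$, so it gains at most $w^2/4$ more.

Consider an interior edge $e$ with opposite vertices $b$ and $d$. Let $u$ be a unit tangent, and let $\nu$ be the unit normal pointing to the side of $d$. For a symmetric matrix $M$, the gradient of the interpolant of $x^TMx$ jumps by $J(M)\nu$ as we cross $e$ toward $d$. With $m_{uu},m_{u\nu},m_{\nu\nu}$ the entries of $M$ in this frame, Appendix A gives

$$J(I)=|e|(\cot\angle b+\cot\angle d),\tag{2.3}$$

$$J(M)=m_{uu}J(I)+2m_{u\nu}\,u\cdot(d-b)+(m_{\nu\nu}-m_{uu})\,\nu\cdot(d-b).\tag{2.4}$$

For positive definite $M$, we say that $e$ *passes* for $M$ if $J(M)\ge0$. This is the empty circle test in the metric $M$. It holds automatically unless the quadrilateral of $e$ is strictly convex.

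As an instance, let $L_j,R_j=(\mp x_j,y_j)$ lie on the ellipse $x^2+K^2y^2=1$, with $y_j$ increasing, and join them as in Example 1. We call this triangulation a *ladder*. The function $J$ is linear and vanishes at $\operatorname{diag}(1,K^2)$. Subtracting $m_{11}$ times this matrix from $M$ gives, for the rung $L_jR_j$,

$$J(M)=2m_{12}(x_{j-1}+x_{j+1})+(m_{22}-K^2m_{11})(y_{j+1}-y_{j-1}).\tag{2.5}$$

The two diagonals of a trapezoid are mirror images. Comparing their errors at the crossing point shows that $L_{j-1}R_j$ passes exactly when $m_{12}\le0$.

Now let $M(x)$ be a field of positive definite matrices on $D$. The *center* of an interior edge is the mean of the four vertices of its quadrilateral. A triangulation is *$M$-stable* if every interior edge passes for the value of $M$ at its center.

Write $|v|_x^2=v^TM(x)v$. The *mesh size* is the supremum, over triangles $T$ and points $x\in T$, of the diameter of $T$ in the norm $|\cdot|_x$. We say that $M$ *has modulus* $\omega$ if

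$$\bigl|\,|v|_y^2-|v|_x^2\,\bigr|\le\omega(|y-x|_x)\,|v|_x^2\qquad\text{for all }x,y,v.\tag{2.6}$$

These definitions are affine invariant, so our constants do not depend on the anisotropy. A modulus is always nonnegative, nondecreasing, and concave, and it may be a positive constant. We shall often use

$$\omega(\lambda t)\ge\lambda\,\omega(t)\qquad(0\le\lambda\le1).\tag{2.7}$$

In particular, (2.6) holds if $\frac12I\le M\le2I$ and $\|M(x)-M(y)\|\le\frac13\omega(|x-y|)$.

## 3. Stable incidences far from optimal.

THEOREM 1. *Let $\omega$ be a modulus with $\omega(h)\le1/10$, and suppose that $V=N\omega(h/N)$ exceeds a sufficiently large absolute constant. Then there exist*

- *a function $f\in C^\infty(\mathbb R^2)$ for which $\frac12I\le H\le2I$ and $H$ has modulus $\omega$, and*
- *an $H$-stable triangulation $\mathcal T$, of mesh size at most $h$, of at most $N$ points in convex position,*

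*such that*

$$\frac{E(\mathcal T)}{E^*}\ge\frac1C\Bigl(\frac V{\log V}\Bigr)^2.$$

*If $\omega(t)=Lt^\alpha$ with $0\le\alpha<1$, the ratio is at least $(1-\alpha)^2V^2/C$.*

We stack thin triangles on a long edge. Each new edge fails the Euclidean test slightly, so the sides of the stack turn inward until a flat circular cap can close it. We then repair each failed test by changing $f$ near the center of that edge. The stack takes longer steps on the left than on the right, which keeps the centers far enough apart for these changes to be independent.

By scaling, assume $h=4$. Since $V\le N/10$, the number $N$ is large. Let $n$ be the largest odd integer not exceeding $N/10$. With a small absolute constant $\kappa$, fixed below, put

$$\eta=\frac{10^{-4}}{n^2},\qquad \delta_k=\kappa\,\omega(k\eta),\qquad s_k=\begin{cases}8k\eta,&k\text{ odd},\\ k\eta,&k\text{ even},\end{cases}\qquad 1\le k\le n.$$

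*The stack.* Start with $v_0=(-1,0)$, $v_1=(1,0)$, $\gamma_0=\pi/2$, and $\delta_0=0$. Write $e_k=v_kv_{k+1}$. For $k=1,\dots,n$, erect the triangle $T_k=v_{k-1}v_kv_{k+1}$ above $e_{k-1}$, so that $|v_{k+1}-v_{k-1}|=s_k$ and the angle at $v_{k+1}$ is $\pi-\beta_k$, where

$$\cot\beta_k=\cot\gamma_{k-1}+\delta_{k-1}.\tag{3.1}$$

Let $\gamma_k$ and $\theta_k$ be the angles of $T_k$ at $v_{k-1}$ and $v_k$. Then

$$\gamma_k+\theta_k=\beta_k\le\gamma_{k-1}\le\pi/2.\tag{3.2}$$

Since $\sum s_k<10^{-3}$, the even vertices stay within $10^{-3}$ of $v_0$ and the odd vertices within $10^{-3}$ of $v_1$. Thus each $e_k$ has length between $1.99$ and $2.01$ and inclination below $0.002$. In particular $s_k<|e_{k-1}|$, so each triangle exists.

*The cap.* On the circumcircle of $T_n$, take the arc above $e_n$. It meets $e_n$ at the angle $\gamma_n$. Divide it equally by points $w_0=v_{n+1},w_1,\dots,w_{4n}=v_n$. Join $w_{4n}$ to $w_1,\dots,w_n$. Triangulate the rest of the cap by the zigzag $w_n,w_{4n-1},w_{n+1},w_{4n-2},\dots$.

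Finally, add the image of the whole figure under $x\mapsto-x$. This defines $\mathcal T$, which has $10n$ vertices.

LEMMA 1. *The triangles form a convex polygon with sides of length at most $1/n$, and $\gamma_n\le C/V$. The polygon lies in a strip of width $C(\log V)/V$. If $\omega(t)=Lt^\alpha$ with $\alpha<1$, it lies in a strip of width $C/((1-\alpha)V)$.*

*Proof of Lemma 1.* Attaching a triangle to a side of a convex polygon preserves convexity if the two enlarged angles stay below $\pi$. It therefore suffices to check the final angles.

The angle at $v_1$ is $\gamma_1+\theta_1+\gamma_2<\pi$. For $1\le k\le n-2$, the angle at $v_{k+1}$ is $\pi-\beta_k+\theta_{k+1}+\gamma_{k+2}$, which is less than $\pi$ by (3.2). The same holds for $k=n-1$, with the angle of the cap, which is less than $\gamma_n$, in place of $\gamma_{k+2}$. At $w_0,\dots,w_{4n-1}$, all incident triangles are inscribed in one circle. Hence the polygon is convex. The bound on its sides follows from the choice of $s_k$ and of the $w_i$.

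By (3.1) and (2.7),

$$\cot\gamma_k\ge\sum_{j<k}\delta_j\ge\kappa\,\omega(k\eta)\,\frac{k-1}2.$$

Consequently $1/\sin\gamma_k\ge k\,\omega(k\eta)/C$ for all $k$, the case $k=1$ being trivial. Since $k\eta\le4/N$, we have $\omega(k\eta)\ge k\eta V/4$, and so

$$\sin\gamma_k\le\min\Bigl(1,\frac{Cn^2}{Vk^2}\Bigr).$$

This gives $\gamma_n\le C/V$. Put $Y=\gamma_n+\sum s_k\sin\gamma_k$. Splitting the sum at $k=n/\sqrt V$ gives $Y\le C(\log V)/V$.

In the Hölder case, $\omega(k\eta)\ge(k/n)^\alpha V/(Cn)$, and therefore

$$Y\le\frac CV+\frac C{Vn}\sum_{k=1}^n\Bigl(\frac kn\Bigr)^{-\alpha}\le\frac C{(1-\alpha)V}.$$

The law of sines gives $\theta_k\le s_k\sin\gamma_k$, so every $e_k$ has inclination at most $Y$. The step from $v_{k-1}$ to $v_{k+1}$ thus changes the ordinate by at most $s_k(\sin\gamma_k+Y)$. The cap stays within $\gamma_n$ of $e_n$. Hence the polygon lies in $|y|\le3Y$, and the lemma is proved.

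LEMMA 2. *Let $c_k$ be the center of $e_k$, for $1\le k\le n-1$. The open discs of radius $k\eta/8$ about the points $\pm c_k$ are disjoint. They contain the center of no other edge.*

*Proof of Lemma 2.* Put $t_k=v_{k+1}-v_{k-1}$ and $\varphi(x,y)=x+y$. Then

$$4c_1=t_1+t_2,\qquad 4(c_{k+1}-c_k)=t_k+t_{k+2}.$$

Up to an angle $0.002$, the vector $t_k$ points into the first quadrant for odd $k$ and into the second for even $k$. It follows that

$$4\varphi(c_{k+1}-c_k)\ge\begin{cases}15(k+1)\eta,&k\text{ odd},\\-3(k+1)\eta,&k\text{ even},\end{cases}$$

and that $4|c_{k+1}-c_k|\ge(k+1)\eta$ in both cases.

In a run of two or more consecutive increments, charge each even index to an odd neighbor in the run. An odd index $i$ is charged at most $6(i+1)\eta$. Hence

$$4\varphi(c_k-c_j)\ge9(k-1)\eta\qquad(j\le k-2).$$

Thus $|c_k-c_j|\ge k\eta/4$ whenever $j<k$. Since $\varphi(c_1)\ge\eta$, the same estimates give $\varphi(c_k)\ge k\eta$. The discs about the $c_k$ are therefore disjoint and lie in the half-plane $\varphi>0$. They miss their reflections, and they miss the origin, which is the center of $e_0$.

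All the discs lie within $0.01$ of the origin. Since $\gamma_n$ is small, the abscissa of $w_i$ is within $0.01$ of $-1+i/(2n)$. The center of $e_n$ has abscissa near $-1/2$. For the edge $w_iw_{4n}$ with $1\le i<n$, the four indices sum to at most $7n$, so the center has abscissa below $-0.1$. For the other interior edges of the cap, the indices sum to $10n$ or $10n-2$, so the abscissa exceeds $0.2$. The lemma is proved.

*Proof of Theorem 1.* For $1\le k\le n-1$, the angles opposite $e_k$ are $\gamma_k$ at $b=v_{k-1}$ and $\pi-\beta_{k+1}$ at $d=v_{k+2}$. By (2.3) and (3.1), $J(I)=-|e_k|\delta_k$.

The vertices $b$ and $d$ lie at opposite ends of the stack. We may therefore orient the tangent $u$ of $e_k$ so that $u\cdot(d-b)\ge1.9$. Put $B_k=\delta_k(u\nu^T+\nu u^T)$. By (2.4),

$$J(I+B_k)\ge\delta_k(3.8-|e_k|)>0.$$

Fix a smooth function $\chi$, supported in the open unit disc, with $0\le\chi\le1$ and $\chi=1$ near $0$. Define

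$$f(x)=|x|^2+\sum_{k=1}^{n-1}\bigl(f_k(x)+f_k(-x)\bigr),\qquad f_k(x)=\chi\Bigl(\frac{8(x-c_k)}{k\eta}\Bigr)(x-c_k)^TB_k(x-c_k).$$

By Lemma 2, $H(\pm c_k)=I+B_k$, and $H=I$ at all the other centers. The quadrilaterals of those other edges are cyclic: that of $e_0$ is a rectangle, and the rest are inscribed in the circumcircle of $T_n$ or of $-T_n$. Hence $\mathcal T$ is $H$-stable.

We have $\|\nabla^2f_k\|\le C\delta_k$ and, by (2.7),

$$\|\nabla^2f_k(x)-\nabla^2f_k(y)\|\le C\delta_k\min\Bigl(1,\frac{|x-y|}{k\eta}\Bigr)\le C\kappa\,\omega(|x-y|).\tag{3.3}$$

The constants here do not depend on $\kappa$. Any two points meet at most two of the disjoint supports. For small $\kappa$, it follows that $\frac12I\le H\le2I$ and that $H$ has modulus $\omega$. The polygon has Euclidean diameter below $2.1$, so the mesh size is below $4$.

The edge $e_0$ gives $E(\mathcal T)\ge1/2$. Lemma 1, (2.2), and $1/n\le2/V$ give the required bounds on $E^*$. The theorem is proved.

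The example does not depend on the treatment of ties. Take the tied edges in the order of construction, and move the new vertex of each outward from the preceding circumcircle. Make each displacement much larger than the earlier ones, but keep them all small. Then every test is passed strictly.

## 4. A matching upper bound.

THEOREM 2. *Let $M$ have modulus $\omega$, and suppose that $(1+\epsilon)^{-1}M\le H\le(1+\epsilon)M$ on $D$. Let $\mathcal T$ be an $M$-stable triangulation of $N$ points in the plane, of mesh size at most $h$, where $\omega(h)\le1/10$. Then*

$$E(\mathcal T)\le(1+\epsilon)^2(1+CV)^2E^*,\qquad V=N\omega(h/N).$$

As in the classical proof of Delaunay's lemma (see [8]), we follow the triangles along a segment. The segment will join a point of nearly maximal error to its nearest vertex.

We may assume that $h$ is the exact mesh size. We may also assume that $\delta=\omega(h)>0$, since a zero modulus is a limit of constant ones. Note that $\delta\le V$.

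With barycentric coordinates as in (2.1), put $F(x)=\sum\lambda_i|v_i-x|_x^2$ and $\rho^2=\sup F$. From (2.1), (2.6), and the values of $F$ at midpoints of edges, we obtain

$$E(\mathcal T)\le(1+\epsilon)(1+\delta)\rho^2,\qquad (1-\delta)h^2/4\le\rho^2\le h^2.\tag{4.1}$$

Choose $x_0$ with $F(x_0)\ge(1-\delta)\rho^2$, and choose coordinates in which $M(x_0)=I$. Let $g$ interpolate $q$ on $\mathcal T$. On $D\cap\{|x-x_0|\le h\}$, we have $g-q\le F/(1-\delta)\le(1+2\delta)\rho^2$. Hence the maximum of

$$(g-q)(x)-4\delta h|x-x_0|$$

over this set is attained at a point with $|x-x_0|<h$. Move the origin to that point; this does not change the function $g-q$. Then

$$g(0)\ge(1-\delta)\rho^2,\qquad h/3\le\sqrt{g(0)}\le2h,\tag{4.2}$$

$$g(y)-|y|^2\le g(0)+4\delta h|y|\qquad\text{for }y\in D\text{ near }0.\tag{4.3}$$

Every triangle that meets $\{|y|\le2h\}$ has Euclidean diameter at most $2h$. On $D\cap\{|y|\le4h\}$, which contains these triangles, (2.6) gives

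$$\|M(y)-I\|\le5\delta\le\tfrac12,\qquad\|M(y)-M(y')\|\le2\omega(|y-y'|).\tag{4.4}$$

For the next two lemmas, assume that $0$ is interior to $D$. Let $p$ be a nearest vertex, and put $r=|p|$ and $\xi=p/r$. By (2.1) and (4.2), $0<r^2\le g(0)$.

Let $e_1,\dots,e_n$ be the edges that cross the segment $[0,p)$ transversally, in order, so that $n\le3N$. Let $T_{k-1}$ precede $e_k$ and let $T_k$ follow it. We use the following notation:

- $G_k$ is the gradient of $g$ on $T_k$;
- $m_k$ is the midpoint of $e_k$, and $\nu_k$ is its unit normal with $\nu_k\cdot\xi>0$;
- for $1\le k<n$, $\theta_k$ is the angle of $T_k$ between $e_k$ and $e_{k+1}$, and $s_k$ is the length of the third side.

The open disc $|y|<r$ contains no vertex. Each $e_k$ therefore cuts from its boundary circle an arc that contains $p$, has midpoint $r\nu_k$, and is at most a semicircle. The edges do not cross, so these arcs are nested. The angle $\theta_k$ between $\nu_k$ and $\nu_{k+1}$ is at most the decrease in the half-angle of the arc. Hence

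$$\sum\theta_k\le\pi/2,\qquad\nu_j\cdot\nu_k\ge0\quad\text{for all }j,k.\tag{4.5}$$

LEMMA 3. *For $0\le j<l\le n$, there are numbers $p_k\ge0$ such that*

$$\Bigl|G_l-G_j-\sum_{k=j+1}^lp_k\nu_k\Bigr|\le Ch\Bigl(\delta+\sum_{j<k<l}\omega(s_k)\Bigr).$$

*If $\sum_{j<k<l}s_k=O(h)$, the right side is $O(hV)$.*

*Proof of Lemma 3.* Let $b_k,d_k$ be the vertices opposite $e_k$, and let $c_k$ be its center. Define the vector

$$\Lambda(M,\nu)=\frac{2m_{u\nu}u+(m_{\nu\nu}-m_{uu})\nu}{m_{uu}}.$$

It is a smooth function of $M$ and $\nu$ that vanishes at $M=I$. For the matrices in (4.4), therefore,

$$|\Lambda|\le C\delta,\qquad|\Lambda(M,\nu)-\Lambda(M',\nu')|\le C\|M-M'\|+C\delta|\nu-\nu'|.$$

By (2.4) and stability, there is $p_k\ge0$ with

$$G_k-G_{k-1}=p_k\nu_k-\bigl(\Lambda(M(c_k),\nu_k)\cdot(d_k-b_k)\bigr)\nu_k.\tag{4.6}$$

We replace $M(c_k)$ by $M(m_k)$ in (4.6). For $k=j+1$ and $k=l$, this costs at most $C\delta h$. For any other $k$, the vertex $b_k$ is at distance $s_{k-1}$ from an end of $e_k$, and $d_k$ is at distance $s_k$ from an end of $e_k$.

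*Case 1.* The two ends are different. Then $|c_k-m_k|\le(s_{k-1}+s_k)/4$, so the cost is at most $Ch(\omega(s_{k-1})+\omega(s_k))$.

*Case 2.* The two ends coincide. Then $|d_k-b_k|\le s_{k-1}+s_k$, so the cost is at most $C\delta(s_{k-1}+s_k)$. By (2.7), $\delta s\le2h\,\omega(s)$ for $s\le2h$. The bound of Case 1 thus holds again.

Put $A_k=\nu_k\Lambda(M(m_k),\nu_k)^T$, and let $z_k$ be the sum of the vertices of $T_k$. Then $d_k-b_k=z_k-z_{k-1}$ and $|z_k|\le Ch$. Summation by parts gives

$$\sum_{k=j+1}^lA_k(z_k-z_{k-1})=A_lz_l-A_{j+1}z_j-\sum_{j<k<l}(A_{k+1}-A_k)z_k.$$

Here $\|A_k\|\le C\delta$. Since $|m_{k+1}-m_k|=s_k/2$, we also have $\|A_{k+1}-A_k\|\le C\omega(s_k)+C\delta\theta_k$. With (4.5), this proves the first assertion. The second follows from Jensen's inequality, $n\le3N$, and (2.7). The lemma is proved.

It remains to control the total length of the third sides.

LEMMA 4. *We have $\xi\cdot G_l\ge-ChV$ for $0\le l\le n$.*

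*Proof of Lemma 4.* If $n=0$, this follows from (4.3). Otherwise $0$ lies inside $T_0$ or on $e_1$. In either position, (4.3) gives

$$G_0=p_0\nu_1+O(\delta h),\qquad p_0\ge0.\tag{4.7}$$

For $k\ge1$, let $\alpha_k$ be the angle of $T_k$ opposite $e_k$. By (A1), the component of $G_k$ along $e_k$ is $O(h)$, and its normal component is

$$\sigma_k=\nu_k\cdot G_k=2\nu_k\cdot m_k+|e_k|\cot\alpha_k,\qquad0\le\nu_k\cdot m_k\le2h.$$

Call $k$ *good* if $k=0$ or $\sigma_k\ge-2h$, and *bad* otherwise. For good $k$, we have $\xi\cdot G_k\ge-Ch$.

For $1\le k<n$, the triangle $T_k$ satisfies

$$|e_{k+1}|=|e_k|\cos\theta_k+s_k\cos\alpha_k,\qquad s_k\sin\alpha_k=|e_k|\sin\theta_k.$$

If $k$ is bad, then $\alpha_k>3\pi/4$, and the first identity gives

$$s_k\le2(|e_k|-|e_{k+1}|).\tag{4.8}$$

The two identities together give

$$s_k=|e_{k+1}|-|e_k|\cos\theta_k+|e_k|\sin\theta_k\tan(\alpha_k/2).$$

If $k$ is good, then $|e_k|\cot\alpha_k\ge-6h$. Since $\tan(\alpha/2)\le1+2\max(0,-\cot\alpha)$, we then obtain

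$$s_k\le|e_{k+1}|-|e_k|+Ch\theta_k.\tag{4.9}$$

Both (4.8) and (4.9) telescope. By (4.5), $\sum s_k\le Ch$ over any run of consecutive indices that are all good or all bad.

Suppose now that $l\ge1$ and that all indices below $l$ are good. Lemma 3 and (4.7) show that $G_l$ is within $C_1hV$ of a nonnegative combination of the $\nu_k$, for an absolute constant $C_1$. By (4.5),

$$\sigma_l\ge-C_1hV,\qquad\xi\cdot G_l\ge-C_1hV.\tag{4.10}$$

*Case 1.* Assume $C_1V\le2$. By (4.10) and induction, every index is good. The conclusion follows from (4.7) and (4.10).

*Case 2.* Assume $C_1V>2$. It suffices to show that $\xi\cdot G_l\ge-Ch(1+V)$. This is known for good $l$. For bad $l$, let $j$ be the last good index before $l$. The indices between them are all bad, so Lemma 3 gives

$$\xi\cdot G_l\ge\xi\cdot G_j-ChV\ge-Ch(1+V).$$

The lemma is proved.

*Proof of Theorem 2.* If $0$ is on the boundary of $D$, it lies on an edge common to all triangulations. Then (2.1) and (4.4) give $E^*\ge(1-5\delta)g(0)/(1+\epsilon)$.

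If $0$ is interior, integrate Lemma 4 from $0$ to $p$. Since $g(p)=r^2$, we obtain

$$g(0)\le r^2+ChVr\le r\sqrt{g(0)}\,(1+CV),$$

where the last step uses (4.2). Thus $g(0)\le(1+CV)^2r^2$.

Every vertex is at distance at least $r$ from $0$. By (4.4) and the monotonicity of $R$ in (2.1), every triangulation has error at least $(1-5\delta)r^2/(1+\epsilon)$ at $0$.

In both situations, the theorem follows from (4.1), (4.2), and $\delta\le V$.

COROLLARY. *Let $\omega$ be a continuous modulus with $\omega(0)=0$.*

(a) *If $\omega(t)\le Lt$ and $H$ has modulus $\omega$, then every planar $H$-stable triangulation of mesh size $h\le1/(10L)$ satisfies $E(\mathcal T)\le(1+CLh)E^*$.*

(b) *If $\omega(t)/t$ is unbounded, there is a single $f\in C^2(\mathbb R^2)$, with $\frac12I\le H\le2I$ and with $H$ of modulus $\omega$, that has a sequence of $H$-stable triangulations in a bounded region for which $h\to0$ and $E(\mathcal T)/E^*\to\infty$.*

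*Proof.* In (a), $V\le Lh$.

In (b), concavity gives $N\omega(h/N)\to\infty$ as $N\to\infty$ for each fixed $h$. Apply Theorem 1 with $h=2^{-j}$ and $V\ge j$, for all large $j$. Translate the examples into disjoint discs in a bounded region, and add all their perturbations to $q$. The supports are disjoint and the Hessians of the perturbations tend to zero, so the sum converges in $C^2$. Estimate (3.3) gives the modulus as before. The corollary is proved.

The rate in (a) cannot be improved. Scale to $h=4$, and put $\tau=\kappa\,\omega(4)$ with $\kappa$ small. Take the vertices $(\pm1,0)$ and $(0,\pm(1-\tau))$, and let $f=x^2+y^2+3\tau\chi(2x,2y)y^2$. As in (3.3), $H$ has modulus $\omega$. The long diagonal passes and has error at least $1$, while the short diagonal has error at most $1-\tau$.

Theorem 2 also shows that a smoothed Hessian can give a better guarantee than the exact one. Suppose that $\frac12I\le H\le2I$ on the plane and that $H$ has modulus $\omega$, with $\omega(h)$ small. Let $M$ be a mollification of $H$ at scale $h$. Then $\epsilon\le C\omega(h)$, and $M$ has modulus $Ct\,\omega(h)/h$. Every $M$-stable triangulation of mesh size at most $h$ is therefore within a factor $1+C\omega(h)$ of optimal, even for the function in (b).

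## 5. The sampling point and the dimension.

The two interpolants on a convex quadrilateral differ most where the diagonals cross, so that point is another natural place to sample the Hessian. The test also has a natural form in three dimensions, where the optimality theorem for quadratics remains true [11]. There, an interior face passes if the interpolant of $x^TMx$ is convex across it, with $M$ the value of $H$ at the mean of the five vertices involved. Part (a) of the corollary extends to neither setting.

THEOREM 3. (a) *Let $f=x^2+y^2-x^2y$, and sample $H$ at the crossing point of the diagonals. Every neighborhood of the origin contains triangulations in which all interior edges pass and $E(\mathcal T)/E^*$ is arbitrarily large.*

(b) *Let $f=x^2+y^2+z^2-z(3x^2y-y^3)$, and let $K<4/3$. Every neighborhood of the origin contains a tetrahedral triangulation of a point set in which all interior faces pass and $E(\mathcal T)/E^*>K$.*

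*Proof of Theorem 3(a).* After magnifying a neighborhood of the origin, we may take $f=x^2+y^2-\mu x^2y$ with $\mu>0$ small. The entries of $H$ are $m_{11}=1-\mu y$, $m_{12}=-\mu x$, and $m_{22}=1$.

Fix a large $K$, and put $x(y)=\sqrt{1-K^2y^2}$. Build a ladder with $n$ trapezoids on the range where $x(y)\ge1/K$. Choose the heights so that the numbers $e^{-Ay_j}$ are equally spaced, where $A>0$ is fixed below. Thus $y_j=\psi(j/n)$, with $\psi'>0$ and $\psi''=A\psi'^2$.

The diagonals of each trapezoid cross on the line $x=0$, where $m_{12}=0$. Hence the edges $L_{j-1}R_j$ pass.

For the rung $L_jR_j$, write $\Delta=\psi'(j/n)/n$, $x=x(y_j)$, and $x'=x'(y_j)$. Then $y_{j\pm1}-y_j=\pm\Delta+A\Delta^2/2+O(n^{-3})$. The crossing point has abscissa

$$\frac{(y_j-y_{j-1})x_{j+1}-(y_{j+1}-y_j)x_{j-1}}{y_{j+1}-y_{j-1}}=\Bigl(x'-\frac{Ax}2\Bigr)\Delta+O(n^{-2}).$$

By (2.5),

$$J=2\Delta\bigl[\mu x(Ax-2x')+1-K^2(1-\mu y_j)\bigr]+O(n^{-2}).$$

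The remainders are uniform in $j$ for fixed $K$, $\mu$, and $A$. Since $x\ge1/K$ and $x'$ is bounded, a large $A$ makes the bracket at least $1$. Every rung then passes for large $n$.

For large $n$, some rung has length near $2$, and all boundary edges have length at most $2/K$. By (2.2), the ratio is at least $K^2/C$.

*Proof of Theorem 3(b).* After magnification, $f=x^2+y^2+z^2-\mu z(3x^2y-y^3)$ with $\mu>0$ small. Put

$$A_k=\Bigl(\cos\frac{2\pi k}3,\ \sin\frac{2\pi k}3,\ 0\Bigr),\qquad Z^\pm=\Bigl(0,0,\pm\frac12\Bigr).$$

Fix $n>20/\mu$, and let $t_k=-1+2k/n$. For small $\eta>0$, define $v_k=A_k$ for $k=0,1,2$, and

$$v_{k+3}=v_k+\eta\bigl((0,0,1)-t_kA_k\bigr),\qquad0\le k\le n.$$

The tetrahedra $S_k=v_kv_{k+1}v_{k+2}v_{k+3}$ form a stack. Close it with the cones from $Z^-$ over its bottom face and from $Z^+$ over its top face. All limits below are for $\eta\to0$.

*Convexity.* Consider the boundary faces along one side of the triangle $A_0A_1A_2$. For each of them, measure the limiting inward displacement per unit height. This is $-1$ for the lower cone, $t_k/2$ for a face of $S_k$, and $1$ for the upper cone. These numbers increase strictly from bottom to top, so the dihedral angles between consecutive faces tend to limits below $\pi$. Every other edge belongs to a single tetrahedron. For small $\eta$, attaching the tetrahedra one at a time therefore preserves convexity.

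*The tests.* On the plane $z=0$,

$$H=\begin{pmatrix}I&b\\b^T&1\end{pmatrix},\qquad b=-\frac\mu2\bigl(6xy,\ 3x^2-3y^2\bigr)^T.$$

For a matrix of this form, the gradient of the interpolant on $S_k$ tends to $(0,0,2b\cdot A_k-2t_k)$. Indeed, the quadratic form equals $1$ at all three $A_i$, and its derivative at $A_k$ along $(0,0,1)-t_kA_k$ is $2b\cdot A_k-2t_k$.

For the face between $S_k$ and $S_{k+1}$, the sampling point tends to $(A_k+A_{k+1})/5$. At that point,

$$b\cdot(A_{k+1}-A_k)=\frac{3\sqrt3}{50}\,\mu>\frac\mu{10}.$$

This is a direct calculation for $k=1$, and it follows for all $k$ from the threefold symmetry of $f$. The limiting upward jump of the gradient therefore exceeds $2(\mu/10-2/n)>0$.

For $M=I$, the limiting vertical slopes on the lower cone, $S_0$, $S_n$, and the upper cone are $3/2$, $2$, $-2$, and $-3/2$. The two remaining jumps thus tend to $1/2+O(\mu)$. Hence every interior face passes.

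*The errors.* The origin lies in the face $A_0A_1A_2$, so $E(\mathcal T)\ge1$.

Every point of the polytope lies on a segment from the origin, which is the midpoint of $Z^-Z^+$, to a boundary face. It is therefore a convex combination of $Z^\pm$ and of vertices near just two of the $A_i$. These points lie in a ball of radius $\sqrt3/2+o(1)$ about the midpoint of the corresponding side.

A triangulation of the lower convex hull of the points $(v,f(v))$ does at least as well as any such convex combination. By (2.1), $E^*\le(1+O(\mu))(3/4+o(1))$. Taking $\mu$ and then $\eta$ small proves the theorem.

We note finally that a stable triangulation need not exist. Take the fifth roots of unity in the complex plane, and let $f(\zeta)=|\zeta|^2+\mu\operatorname{Im}\zeta^5$ with $\mu>0$ small. The trapezoid that omits the vertex $1$ has center $-1/4$, where $m_{12}\ne0$. One of its diagonals therefore fails. The five triangulations of the pentagon are related by rotations that preserve $f$, so none of them is stable.

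A contrast between two and three dimensions also appears in the work of Boissonnat, Dyer, Ghosh, and Martynchuk [3]. They show that, above dimension two, a Riemannian Delaunay complex can fail to be a triangulation however dense the sample is. We do not know whether the ratio in Theorem 3(b) can be made unbounded, or whether the logarithm in Theorem 1 is needed for moduli close to Lipschitz.

## Appendix A.

**Derivation of the gradient jump.** Let $a,a'$ be the ends of $e$, and let $w$ be the third vertex of an adjacent triangle. On that triangle, the interpolant of $x^TMx$ is

$$(a+a')^TMx-a^TMa'+S(w)\,\nu\cdot(x-a),\qquad S(w)=\frac{(w-a)^TM(w-a')}{\nu\cdot(w-a)}.\tag{A1}$$

This is checked by substituting $x=a,a',w$. Hence $J(M)=S(d)-S(b)$.

For $M=I$, we have $S(d)=|e|\cot\angle d$ and $S(b)=-|e|\cot\angle b$, which gives (2.3).

In the frame $(u,\nu)$, write $a=(a_1,0)$, $a'=(a_1',0)$, and $w=(w_1,w_2)$. Then

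$$S(w)=m_{uu}\frac{(w-a)\cdot(w-a')}{w_2}+m_{u\nu}(2w_1-a_1-a_1')+(m_{\nu\nu}-m_{uu})w_2.$$

Subtracting the value at $b$ from the value at $d$ gives (2.4).
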